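# The Exact Shape of the Fair Division Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit map of Böhm et al. places an allocation instance at the two largest singular values of its row-stochastic utility matrix. Their four bounding inequalities enclose the map but do not say which positions occur. We determine the exact range for all numbers $m\ge n\ge2$ of goods and agents. The range has no holes, and its northern border consists of $\lfloor n/2\rfloor$ algebraic arcs. If $n$ and $m$ have a common factor, we give the entire border in closed form. If they are coprime, a thin notch is missing from the south-east corner, and we describe its border exactly, though implicitly, by a rational recursion.

## 1 Introduction

Experiments in fair division require a choice of test instances, and it is hard to tell how much of the space of instances a given choice covers. To make this visible, Böhm, Bredereck, Gölz, Kaczmarczyk, and Szufa [2025] introduced an *explicit map*. It sends an instance with $n$ agents and $m\ge n$ goods to the two largest singular values $\sigma_1,\sigma_2$ of its utility matrix. In their experiments, this position predicts an instance's source, its achievable welfare, and its unavoidable envy.

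Their main theoretical results bound the map from four sides:

- **West:** $\sigma_2\ge0$, with equality iff all rows agree.
- **South:** $\sigma_1^2\ge n/m$, with equality iff all column sums agree.
- **North:** $\sigma_1^2+\sigma_2^2\le n$, with equality iff all entries are 0 or 1 and at most two columns are nonzero.
- **East:** $\sigma_2\le\sigma_1$, with a sufficient condition for equality.

These bounds never describe the range exactly, since the North bound is attained at only finitely many points. When a region of the map is empty, is the dataset incomplete, or can no instance lie there? And where are the corners if $n$ is odd or does not divide $m$?

For single eigenvalues of square stochastic matrices, the analogous question was settled by Karpelevich [1951], whose answer, like ours, involves Farey fractions. Nonnegative matrices with prescribed singular values have been studied numerically and in the $2\times2$ case [Wu and Lin, 2013]. We know of no earlier determination of the joint range of $\sigma_1$ and $\sigma_2$ for stochastic matrices.

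### 1.1 Our Approach and Results

We determine the range for all $m\ge n\ge2$. In the coordinates $x=\sigma_1^2$ and $y=\sigma_2^2$, it is exactly
$$\{(x,y): n/m\le x\le n,\ 0\le y\le F(x)\},$$
where $F$ consists of three parts.

- For $x\ge\lceil n/2\rceil$, it follows explicit arcs, each of which dips to $1/2$ below the North bound. Every point on these arcs is attained by a unique instance, up to relabeling.
- For $\rho\le x\le\lceil n/2\rceil$, it equals $\min(x,\lfloor n/2\rfloor)$. Here $\rho=n/m$ if $\gcd(n,m)>1$, and otherwise $\rho$ is a Farey neighbor of $n/m$.
- For coprime $n,m$, an interval $[n/m,\rho)$ of length at most $1/m$ remains. At its left end, $F$ is an eigenvalue of an explicit tridiagonal matrix. Inside, $F(x)$ is the largest value of $y$ that solves an explicit system of two equations in two unknowns, with sign conditions. We have no closed form here, but show that $0<x-F(x)<6/(m-1)^2$.

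The main difficulty is that $\sigma_2$ is neither convex nor concave in the utilities. We therefore study the structure of maximizers. In the North, we show that they use only two goods. In the notch, a second-order argument forces the agents to form a chain, whose pattern depends only on $n$ and $m$.

Three ingredients come from earlier work. Böhm et al. already drew the northern arcs, as an interpolation that stays close to their bound; what we add is that no instance lies beyond them. The bound $y\le\lfloor n/2\rfloor$ is a classical sign argument from spectral graph theory [cf. Powers, 1988]. The South border uses the classical optimality of the northwest-corner rule [Hoffman, 1963].

## 2 Preliminaries

Fix $m\ge n\ge2$. An *instance* is a nonnegative $n\times m$ matrix $U=(u_{ij})$ whose rows sum to 1. Agent $i$ *values* good $j$ if $u_{ij}>0$. These pairs are the edges of the bipartite *valuation graph* on all agents and goods. The *demand* of good $j$ is $d_j=\sum_iu_{ij}$.

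We write $\lambda_k(U)=\sigma_k(U)^2$ and say that $U$ *lies at* $(\lambda_1(U),\lambda_2(U))$. For $x\in[n/m,n]$, define
$$F(x)=\max\{\lambda_2(U):\lambda_1(U)=x\}.$$
The maximum exists by compactness, since instances with identical rows attain every such $x$.

Let $\rho$ be the smallest fraction $p/q\ge n/m$ with integers $1\le p<n$ and $1\le q<m$. Then $\rho\le1$, and $\rho=n/m$ iff $\gcd(n,m)>1$. For coprime $n,m$, take $p,q$ in this range with $pm-qn=1$. Fractions strictly between $n/m$ and $p/q$ have denominator at least $m+q$, so
$$\rho=\frac pq=\frac nm+\frac1{mq}\le\frac n{m-1}.\tag{1}$$

### 2.1 Characteristic Instances

Following Böhm et al., *indifference* (IND) has all entries $1/m$, and in *contention* (CON) all agents value only one common good. We need three further families.

**Tug of war (TUG).** Let $k$ be an integer with $\lceil n/2\rceil\le k\le n-1$, and let $\theta\in[0,1]$. In $\mathrm{TUG}_{k+\theta}$, there are $k$ agents who value only good 1 and $n-1-k$ agents who value only good 2. The last agent has utilities $\theta$ and $1-\theta$ for these goods. The index is thus the demand of good 1.

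**Staircase (STAIR).** For $x\in[n/m,1]$, entry $(i,j)$ of $\mathrm{STAIR}_x$ is $x$ times the length of $[(i-1)/x,\,i/x]\cap[j-1,j]$.

**Chain.** For coprime $n,m$, set
$$m_i=\lfloor im/n\rfloor-\lceil(i-1)m/n\rceil .$$
In a *chain*, agent $i$ has $m_i$ private goods, each of utility $\gamma_i$. In addition, agents $i$ and $i+1$ share one good, for which they have utilities $\beta_i$ and $\alpha_{i+1}$, respectively. All other utilities are zero.

## 3 Theoretical Properties of the Map

We first state the results and then compare them with the earlier outline. All proofs appear in Appendix A.

### 3.1 The Interior and the Sides

Our first theorem reduces the problem to finding $F$.

**Theorem 1 ("Interior").** *Some instance lies at $(x,y)$ iff $n/m\le x\le n$ and $0\le y\le F(x)$.*

**Theorem 2 ("North").** *Let $k$ be an integer with $\lceil n/2\rceil\le k\le n-1$, and let $l=n-1-k$. For $x\in[k,k+1]$,*
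$$F(x)=n-x-2\theta(1-\theta),\qquad\text{where}\quad\theta=\frac{x-k+\sqrt{(x-k)(x-l)(2x-n)}}{2x-n+1}.$$
*An instance lies at $(x,F(x))$ iff it equals $\mathrm{TUG}_{k+\theta}$ up to relabeling.*

**Theorem 3 ("East").** *For $\rho\le x\le\lceil n/2\rceil$, we have $F(x)=\min(x,\lfloor n/2\rfloor)$. An instance satisfies $\lambda_1=\lambda_2$ iff the submatrices of two components of its valuation graph both attain $\lambda_1$. Such instances exist exactly for $\lambda_1\in[\rho,\lfloor n/2\rfloor]$.*

**Theorem 4 ("South").** *We have*
$$F(n/m)=\lambda_2(\mathrm{STAIR}_{n/m})=\frac nm-\frac{n^2}{m^2}\,\eta .$$
*Here $\eta$ is the second-smallest Laplacian eigenvalue of the $n$-vertex path whose $i$th edge has weight $\tau_i(1-\tau_i)$, and $\tau_i$ is the fractional part of $im/n$.*

If $\gcd(n,m)>1$, Theorems 1–3 already give the whole map.

### 3.2 The South-East Corner

Now let $n,m$ be coprime. The following recursion builds a chain one agent at a time. Its inputs are $0<y<x$ and $t\in(0,1)$. Write $\Lambda=\operatorname{diag}(x,y)$, and for vectors in $\mathbb R^2$ write $[(a,a'),(b,b')]=ab-a'b'$.

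Start with $\mathbf a_1=(1,t)$, $\alpha_1=0$, and $\mathbf s_0=0$. For $i=1,\dots,n$, set
$$\gamma_i=\frac{[\mathbf a_i,\mathbf a_i]}{[\mathbf a_i,\Lambda^{-1}\mathbf a_i]},\qquad\beta_i=1-\alpha_i-m_i\gamma_i,\qquad\mathbf h_i=\mathbf a_i-\alpha_i\mathbf s_{i-1}-m_i\gamma_i^2\Lambda^{-1}\mathbf a_i,$$
and, if $i<n$,
$$\mathbf s_i=\frac{\mathbf h_i}{\beta_i},\qquad\mathbf z_i=\Lambda\mathbf s_i-\beta_i\mathbf a_i,\qquad\alpha_{i+1}=\frac{[\mathbf z_i,\mathbf z_i]}{[\mathbf z_i,\mathbf s_i]},\qquad\mathbf a_{i+1}=\frac{\mathbf z_i}{\alpha_{i+1}}.$$
We say that the recursion *closes* if:

- no denominator vanishes;
- all $\gamma_i$, the first coordinates of all $\mathbf a_i$, and all $\beta_i,\alpha_{i+1}$ with $i<n$ are positive; and
- $\mathbf h_n=0$.

For fixed $x$, the last condition consists of two rational equations in $y$ and $t$.

**Theorem 5 ("South-East").** *Let $\gcd(n,m)=1$. For $n/m<x<\rho$, the value $F(x)$ is the largest $y\in(0,x)$ for which the recursion closes for some $t\in(0,1)$. Up to relabeling, the instances at $(x,F(x))$ are exactly the chains produced by the closing runs with this $y$. Moreover, $F$ is strictly increasing on $[n/m,\rho)$ and satisfies $0<x-F(x)<6/(m-1)^2$ there.*

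### 3.3 Comparison of the Outlines

Böhm et al. mainly study $3\times6$ and $5\times5$ instances. For $3\times6$, the border is $F(x)=\min(x,1)$ on $[1/2,2]$, followed by one arc. The line $\sigma_2=1$, near which their data accumulate, is thus the eastern limit of this map. For $5\times5$, the border is $\min(x,2)$ on $[1,3]$, followed by two arcs.

They mark the south-east corner by two instances: WSEP, at $x=y=1/\lfloor m/n\rfloor$, and WSEPf, at $(n/m,\lfloor m/n\rfloor n^2/m^2)$. In their $3\times8$ example, the East border actually begins at $x=2/5$ rather than $1/2$, and the South border ends at $y=11/32$ rather than $9/32$. For $m=2n-1$ and $n\to\infty$, both true endpoints tend to $(1/2,1/2)$, whereas WSEP stays at $(1,1)$ and WSEPf tends to $(1/2,1/4)$.

## 4 Conclusion

For all $m\ge n\ge2$, the coverage of a dataset can now be measured against the positions that instances can really occupy. The main limitation is that our description of the coprime notch is implicit. We also leave open the case $m<n$ and the joint range of three or more singular values.

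## References

- P. Böhm, R. Bredereck, P. Gölz, A. Kaczmarczyk, and S. Szufa. Putting fair division on the map. arXiv:2504.20161, 2025. Also in *Proceedings of AAAI*, 2026.
- K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* 35, 1949.
- A. J. Hoffman. On simple linear programming problems. In *Convexity*, Proc. Sympos. Pure Math. 7, 1963.
- F. I. Karpelevich. On the characteristic roots of matrices with nonnegative elements. *Izv. Akad. Nauk SSSR Ser. Mat.* 15, 1951.
- D. L. Powers. Graph partitioning by eigenvectors. *Linear Algebra Appl.* 101, 1988.
- S.-J. Wu and M. M. Lin. Method of successive projections for nonnegative inverse singular value problems with prescribed structure. arXiv:1312.2731, 2013.

# APPENDIX

## A Deferred Proofs

### A.1 Tools

We use four standard facts.

- **(F1)** By Jensen's inequality, $\|Uz\|^2\le\sum_jd_jz_j^2$. Hence $\lambda_1\le\max_jd_j$.
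- **(F2)** If $p$ agents value only goods from a set of size $q$, then $\lambda_1\ge p/q$. To see this, apply $U$ to the set's indicator vector.
- **(F3)** A stochastic $p\times q$ matrix with all rows equal to $u$ has rank one and $\lambda_1=p\|u\|^2$. This can be any number in $[p/q,p]$.
- **(F4)** (Perron–Frobenius.) The top eigenvalue of a symmetric nonnegative matrix is monotone in the entries and has a nonnegative eigenvector. Every positive eigenvector belongs to it. If the matrix is irreducible, this eigenvalue is simple and has a positive eigenvector.

Given $U$, fix orthonormal eigenvectors $v\ge0$ and $w$ of $U^TU$ for $\lambda_1$ and $\lambda_2$. Set $f=Uv$ and $g=Uw$, so that $f\perp g$. With $\mathbf a_i=(f_i,g_i)$, $\mathbf b_j=(v_j,w_j)$, and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$, we have
$$\mathbf a_i=\sum_ju_{ij}\mathbf b_j,\qquad\Lambda\mathbf b_j=\sum_iu_{ij}\mathbf a_i.\tag{2}$$
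Standard basis vectors are denoted by $e_i$.

**Lemma 1.** *Suppose that $\lambda_1>\lambda_2$ and $U_s^TU_s=U^TU+sK+o(s)$ as $s\downarrow0$. Then*
$$\lambda_1(U_s)=\lambda_1+s\,v^TKv+o(s),\qquad\lambda_2(U_s)\ge\lambda_2+s\,w^TKw+o(s).$$

*Proof.* The first claim is the derivative of a simple eigenvalue. For the second, subtract it from the inequality $\lambda_1(U_s)+\lambda_2(U_s)\ge\|U_sv\|^2+\|U_sw\|^2$ of Fan [1949]. ∎

Call $U$ *$(\nu_1,\nu_2)$-stationary* if each agent $i$ values only goods $j$ that maximize $\nu_1f_iv_j+\nu_2g_iw_j$.

**Lemma 2.** *Let $\lambda_1>\lambda_2$ and $\epsilon\in\{1,-1\}$. If no instance exceeds $U$ in both $\epsilon\lambda_1$ and $\lambda_2$, then $U$ is $(\epsilon\nu_1,\nu_2)$-stationary for some $\nu_1,\nu_2\ge0$, not both zero. If $U$ locally maximizes $\lambda_2$, then it is $(0,1)$-stationary.*

*Proof.* Consider the convex set
$$\{(\epsilon f^TDv,\ g^TDw):U+D\text{ is an instance}\}.$$
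By Lemma 1 applied to $U+sD$, it misses the open positive quadrant. Separating the two sets gives $\nu_1,\nu_2\ge0$, not both zero, with $\epsilon\nu_1f^TDv+\nu_2g^TDw\le0$ for all such $D$. At a local maximum of $\lambda_2$, Lemma 1 gives this inequality with $(\nu_1,\nu_2)=(0,1)$. Now let $D$ move some of one agent's utility from a valued good to any other good. ∎

The next lemma handles the case in which one multiplier vanishes.

**Lemma 3.** *Let $U^TUz=\lambda z$, where $z$ has a positive entry. Suppose that each agent $i$ values only goods $j$ that maximize $(Uz)_iz_j$. Let $A=\{i:(Uz)_i>0\}$ and $J=\arg\max_jz_j$. Then $\lambda=|A|/|J|$, and $d_j\ge\lambda$ for all $j\in J$.*

*Proof.* Agents in $A$ value only goods in $J$, so they have $(Uz)_i=\max_jz_j$. Agents with $(Uz)_i<0$ value only goods with $z_j<0$. For $j\in J$, the eigenvalue equation therefore reads $\lambda=\sum_{i\in A}u_{ij}$. Summing over $J$ gives $\lambda|J|=|A|$. ∎

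**Lemma 4.** *If $\lambda_1<\rho$, then the valuation graph is connected and every agent values at least two goods. In particular, $\lambda_1>\lambda_2$, and $v$ and $f$ are positive.*

*Proof.* Since $n/m\le\lambda_1<\rho$, the dimensions are coprime. By (F2), an agent valuing only one good would give $\lambda_1\ge1\ge\rho$. An unvalued good would give $\lambda_1\ge n/(m-1)\ge\rho$, by (1).

If the graph were disconnected, $U$ would thus split into nonempty blocks of sizes $p\times q$ and $(n-p)\times(m-q)$. One of the ratios $p/q$ and $(n-p)/(m-q)$ is at least $n/m$, and hence at least $\rho$. This contradicts (F2). The remaining claims follow from (F4). ∎

### A.2 Proof of Theorem 1 ("Interior")

Necessity follows from (F1), (F2), and the definition of $F$. For sufficiency, let $U$ lie at $(x,F(x))$. We find a connected set of instances with $\lambda_1=x$ that contains both $U$ and an instance of rank one. The claim then follows from the continuity of $\lambda_2$.

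If $x=n$, then $U$ itself has rank one. If $x=n/m$, the segment from $U$ to IND works, because $\sigma_1$ is convex and minimal at both ends.

Otherwise, let $C$ be the contention instance on a good maximizing $v_j$. For $s,t\in[0,1]$, put
$$W(t,s)=(1-s)\big((1-t)U+t\,\mathrm{IND}\big)+sC.$$
For $t>0$, the convex function $s\mapsto\sigma_1(W(t,s))$ starts below $\sqrt x$ and ends above it. It therefore equals $\sqrt x$ at a unique point $s(t)$. By uniqueness and compactness, $s(t)$ is continuous on $(0,1]$. The curve $W(t,s(t))$ has rank one at $t=1$.

Let $s_0$ be a limit point of $s(t)$ as $t\downarrow0$. Then $\sigma_1(W(0,s_0))=\sqrt x$, so convexity gives $\sigma_1(W(0,s))\le\sqrt x$ for $s\in[0,s_0]$. The reverse inequality holds because $W(0,s)v\ge Uv\ge0$ entrywise. This segment contains $U$ and meets the closure of the curve, so their union is the desired connected set. ∎

### A.3 Proof of Theorem 2 ("North")

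**The arcs.** Let $\mathrm{TUG}_d$ lie at $(X(d),Y(d))$. For $d=k+\theta$, these numbers are the eigenvalues of $\operatorname{diag}(k,l)+(\theta,1-\theta)^T(\theta,1-\theta)$. Their sum is $n-2\theta(1-\theta)$, and they are the roots of
$$\chi_\theta(\lambda)=(\lambda-k)(\lambda-l)-\theta^2(\lambda-l)-(1-\theta)^2(\lambda-k).$$
Note that $k\ge l+1$. For $0<\theta<1$, we have $\chi_\theta(l)>0>\chi_\theta(k)$, so $l<Y<k<X$. For fixed $\lambda\in(l,k)$, the value $\chi_\theta(\lambda)$ strictly decreases in $\theta$. Hence $Y$ strictly decreases, from $l+1$ to $l$.

The equation $\chi_\theta(X)=0$ can be written as
$$(2X-n+1)\theta^2-2(X-k)\theta-(X-k)(X-l-1)=0.$$
Its constant term is negative, so it has a unique positive root, namely the $\theta$ in the theorem. Thus $X$ is injective in $\theta$, and it strictly increases from $k$ to $k+1$. Joining the arcs, both $X$ and $Y$ are strictly monotone on $[\lceil n/2\rceil,n]$.

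**Instances with two goods.** Suppose that only goods 1 and 2 are valued and that $d_1\ge\lceil n/2\rceil$. The corresponding block of $U^TU$ is
$$\begin{pmatrix}d_1&0\\0&n-d_1\end{pmatrix}-c\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad c=\sum_iu_{i1}(1-u_{i1}).$$
For fixed $d_1$, strict concavity shows that $c$ is minimal exactly when at most one $u_{i1}$ is fractional. Since the subtracted matrix is positive semidefinite,
$$\lambda_1(U)\le X(d_1),\qquad\lambda_2(U)\le Y(d_1).\tag{3}$$
Comparing traces, both are equalities only for $\mathrm{TUG}_{d_1}$, up to relabeling. The first inequality holds for any number of valued goods, because merging goods $2,\dots,m$ does not decrease any entry of $UU^T$.

**Reduction to two goods.** For integer $x$, the theorem follows from the North bound of Böhm et al. and its equality case, as stated in Section 1. So let $k<x<k+1$, and choose $d^*$ with $X(d^*)=x$.

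Let $U$ maximize $\lambda_2$ subject to $\lambda_1\ge x$. Then $\lambda_2\ge Y(d^*)>l$. As $\lambda_1+\lambda_2\le n$,
$$k<\lambda_1<k+1,\qquad l<\lambda_2<l+1.\tag{4}$$
Let good 1 have the largest demand. By (F1), $d_1>k$, and then (3) gives $d_1\ge d^*$.

It suffices to show that only two goods are valued. In that case, $Y(d^*)\le\lambda_2\le Y(d_1)$ forces $d_1=d^*$ and equality in (3), so $U$ is $\mathrm{TUG}_{d^*}$.

*Case $l=0$.* Put $G=UU^T$ and $s_i=\sum_{j\ge2}u_{ij}^2$. Since $G_{ii}=u_{i1}^2+s_i\le1$ and $G_{ii'}\ge u_{i1}u_{i'1}$,
$$G_{ii}G_{i'i'}-G_{ii'}^2\le s_iG_{i'i'}+u_{i1}^2s_{i'}\le s_i+s_{i'}.$$
The sum of these minors over $i<i'$ is the second elementary symmetric function of the eigenvalues of $G$. Therefore
$$\lambda_1\lambda_2\le(n-1)\sum_is_i\le(n-1)(n-d_1)^2\le(n-1)(n-d^*)^2=X(d^*)Y(d^*)\le\lambda_1\lambda_2.$$
Equality in the second step means that only one entry outside the first column is nonzero.

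*Case $l\ge1$.* Now $d_1+2\lambda_2>k+2l\ge n$, so
$$\text{at most one good }j\ne1\text{ has }d_j\ge\lambda_2.\tag{5}$$
By Lemma 2, $U$ is $(\nu_1,\nu_2)$-stationary with $\nu_1,\nu_2\ge0$, not both zero.

If $\nu_2=0$, Lemma 3 for $v$ gives $\lambda_1=|A|/|J|$. Since $\lambda_1>n/2$, we get $|J|=1$. Then $\lambda_1$ is an integer, contradicting (4).

Suppose that $\nu_1=0$. Every good $j\ne1$ has $d_j<n-k<\lambda_1$, so (F1) implies $v_1>0$. As $w\perp v$, we can choose the sign of $w$ such that $w_1\le0<\max_jw_j$. Lemma 3 for $w$, together with (5), gives $|J|=1$. Then $\lambda_2$ is an integer, again contradicting (4).

Hence $\operatorname{diag}(\nu_1,\nu_2)$ defines an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^2$, with norm $|\cdot|$. If $i$ values $j$, stationarity and (2) give $\langle\mathbf a_i,\mathbf b_j\rangle=|\mathbf a_i|^2$, and so $|\mathbf a_i|\le|\mathbf b_j|$. It follows that
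$$\lambda_2|\mathbf b_j|^2\le\langle\Lambda\mathbf b_j,\mathbf b_j\rangle=\sum_iu_{ij}|\mathbf a_i|^2\le d_j|\mathbf b_j|^2.$$
By (5), at most two goods have $\mathbf b_j\ne0$. An agent valuing any other good would have $\mathbf a_i=0$. Every agent satisfies $f_i^2+g_i^2\le1$ by Bessel's inequality, so this would give
$$\lambda_1+\lambda_2=\sum_i(f_i^2+g_i^2)\le n-1,$$
contradicting (4). ∎

### A.4 Proof of Theorem 3 ("East")

Set $h=\lfloor n/2\rfloor$. For completeness, we include the sign argument for $\lambda_2\le h$. The entries of $UU^T$ lie in $[0,1]$. If an eigenvector for an eigenvalue $\lambda$ has a positive entry, the eigenvalue equation at its largest entry thus shows that it has at least $\lambda$ positive entries.

Assume that $\lambda_2>0$. If $g$ takes both signs, apply this observation to $g$ and $-g$. Otherwise, we may take $g\ge0$ and apply it to $f$ and $g$, whose supports are then disjoint. Either way, we find two disjoint sets of at least $\lambda_2$ agents each. Hence $F(x)\le\min(x,h)$.

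To attain this bound, we combine two diagonal blocks from (F3).

- For $x\in[\rho,1]$, write $\rho=p/q$ with $p<n$ and $q<m$. Use sizes $p\times q$ and $(n-p)\times(m-q)$. Since $(n-p)/(m-q)\le n/m\le\rho$, both blocks can have $\lambda_1=x$.
- For $x\in[1,n-h]$, use sizes $h\times h$ and $(n-h)\times(m-h)$, with values $\min(x,h)$ and $x$, respectively.

The components of the valuation graph split $UU^T$ into irreducible blocks, each with a simple top eigenvalue. This gives the criterion for $\lambda_1=\lambda_2$. Finally, Lemma 4 excludes $\lambda_1=\lambda_2<\rho$. ∎

### A.5 Proof of Theorem 4 ("South")

Let $\lambda_1(U)=n/m$. By the South theorem of Böhm et al., all demands equal $n/m$. The constant vectors are then top singular vectors. So $\sigma_2$ is the maximum of $z^TUw$ over unit vectors $z,w$ whose entries sum to zero.

Relabel such that the maximizing $z$ and $w$ are nonincreasing, and set $z_{n+1}=w_{m+1}=0$. Summation by parts gives
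$$z^TUw=\sum_{i,j}(z_i-z_{i+1})(w_j-w_{j+1})\,C_{ij},\qquad C_{ij}=\sum_{i'\le i,\ j'\le j}u_{i'j'}.$$
We have $C_{ij}\le\min(i,jn/m)$, with equality if $i=n$ or $j=m$. All other $C_{ij}$ have nonnegative coefficients. The instance $\mathrm{STAIR}_{n/m}$ has equal demands and attains all these bounds, so it maximizes $\sigma_2$.

For any $x\in[n/m,1]$, let $\tau_i$ be the fractional part of $i/x$. Each interval $(j-1,j)$ contains at most one of the points $i/x$. Expanding column by column, we obtain, for all $z\in\mathbb R^n$ and with $z_{n+1}=0$,
$$\|\mathrm{STAIR}_x^Tz\|^2=x\|z\|^2-x^2\sum_{i=1}^n\tau_i(1-\tau_i)(z_i-z_{i+1})^2.\tag{6}$$
For $x=n/m$, we have $\tau_n=0$, which yields the formula. ∎

### A.6 Proof of Theorem 5 ("South-East")

Fix $n/m<x<\rho$. Let $U$ be any maximizer of $\lambda_2$ subject to $\lambda_1\le x$, and put $y=\lambda_2(U)$. Lemma 4 applies to $U$. Also, $y>0$, since $\mathrm{STAIR}_{n/m}$ has distinct rows.

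**Step 1: The constraint is tight, and both multipliers are positive.** Suppose that $U$ were $(0,1)$-stationary. Since $w\perp v$ and $v>0$, Lemma 3 applies to both $w$ and $-w$. It yields disjoint nonempty sets of agents $A_+,A_-$ and of goods $J_+,J_-$ with
$$y=|A_+|/|J_+|=|A_-|/|J_-|.$$
As $y<\rho$, the definition of $\rho$ gives $y<n/m$. In particular, $|J_+|\ge2$.

We build a better instance $B$. Agents in $A_-$ spread their utility uniformly over $J_-$. Agents in $A_+$ share a slightly nonuniform utility vector on $J_+$. All demands are so far below $n/m$, so some agents remain. Give these agents a common utility vector that raises every demand to $n/m$.

Then $\lambda_1(B)=n/m$, with a constant top eigenvector of $BB^T$. The vector $z=\mathbf 1_{A_+}/|A_+|-\mathbf 1_{A_-}/|A_-|$ is orthogonal to it, and
$$\|B^Tz\|^2>1/|J_+|+1/|J_-|=y\|z\|^2.$$
Thus $\lambda_2(B)>y$, a contradiction.

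By Lemma 2, $U$ is therefore not a local maximum of $\lambda_2$. Hence $\lambda_1(U)=x$ and $y=F(x)$. Since this holds for every maximizer, $F$ is strictly increasing on $[n/m,\rho)$.

Because $x>n/m$, the vector $v$ is not constant. Lemma 2 shows that $U$ is $(-\nu_1,\nu_2)$-stationary, and we have just excluded $\nu_1=0$. Also $\nu_2\ne0$, as otherwise every good would minimize $v_j$.

From now on, multiply $w$ and $g$ by $\sqrt{\nu_2/\nu_1}$. This preserves (2) and the sign of $w^TKw$ in Lemma 1. Put $r_i=g_i/f_i$. These ratios take both signs, since $g\perp f$ and $g\ne0$. Stationarity says that agent $i$ values only minimizers of $v_j-r_iw_j$. Averaging over row $i$ identifies the minimum:
$$v_j-r_iw_j\ge(1-r_i^2)f_i,\qquad\text{with equality if $i$ values $j$.}\tag{7}$$

**Step 2: If $r_i>r_{i'}$, agent $i$ values $j$, and agent $i'$ values $j'\ne j$, then $w_j>w_{j'}$.** By (7),
$$r_{i'}(w_j-w_{j'})\le v_j-v_{j'}\le r_i(w_j-w_{j'}).$$
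So $w_j\ge w_{j'}$, and equality forces $v_j=v_{j'}$. In the case of equality, consider
$$U'=U+s\,(e_i/f_i-e_{i'}/f_{i'})(e_{j'}-e_j)^T,$$
which is an instance for small $s>0$. We have $U'v=f$ and $U'^Tf=xv$, so $\lambda_1(U')=x$ by (F4). Moreover,
$$U'^Tg=yw+s(r_i-r_{i'})(e_{j'}-e_j),$$
and the two summands are orthogonal. Hence $\|U'^Tg\|^2>\|yw\|^2=y\|g\|^2$. Since $g\perp f$, we get $\lambda_2(U')>y$, a contradiction.

**Step 3: All agents satisfy $r_i^2<y/x$.** By the symmetry $w\mapsto-w$, it suffices to treat an agent $i$ with the largest ratio $r>0$. Among the goods that $i$ values, let $j$ maximize $w_j$. Then $w_j\ge g_i$, so (7) gives $v_j=f_i+r(w_j-g_i)\ge f_i$.

Agent $i$ also values a second good, whose $w$-value is at most $w_j$. By Step 2, no agent of smaller ratio values $j$. Thus (2) gives $yw_j=rxv_j$, and (7) becomes
$$(r^2x/y-1)\,v_j=(r^2-1)\,f_i.$$
If $r\ge1$, the left side is strictly larger. So $r<1$, both sides are negative, and $r^2<y/x$.

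**Step 4: The ratios are distinct.** Suppose that the set $I$ of agents with some ratio $r$ contains two agents $i\ne i'$. The minimum in (7) depends only on $r$, and $r^2<1$. So $f$ and $g$ are constant on $I$.

Replace every row in $I$ by the average of these rows, and call the result $\bar U$. This multiplies $U$ by an orthogonal projection that fixes $f$ and $g$. Hence (2) still holds, and no singular value increases. So $\bar U$ lies at $(x,y)$, with the same eigenvectors $v,w$.

By connectivity, some good valued in $I$ is also valued outside $I$. Step 2 shows that its $w$-value differs from that of any other good valued in $I$. We can thus pick goods $j,j'$ valued in $I$ such that $\delta=e_j-e_{j'}$ satisfies $\delta^Tw\ne0$. By (7), $\delta^Tv=r\,\delta^Tw$.

Since $v$ is not constant, connectivity also gives an agent $p$ who values goods $q,q'$ with $v_q\ne v_{q'}$. For $E=e_p(e_q-e_{q'})^T$, equation (7) yields $f^TEv=g^TEw=:\omega\ne0$. For any fixed real $\kappa$ and small $s>0$,
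$$U_s=\bar U+\sqrt s\,(e_i-e_{i'})\delta^T+\kappa sE$$
is an instance. Rows $i$ and $i'$ of $\bar U$ agree, so the terms of order $\sqrt s$ in $U_s^TU_s$ cancel. Lemma 1 therefore applies to $\bar U$ with $K=2\delta\delta^T+\kappa(\bar U^TE+E^T\bar U)$, and
$$v^TKv=2r^2(\delta^Tw)^2+2\kappa\omega,\qquad w^TKw=2(\delta^Tw)^2+2\kappa\omega.$$
As $r^2<1$, some $\kappa$ gives $v^TKv<0<w^TKw$. Then $\lambda_1(U_s)<x$ and $\lambda_2(U_s)>y$ for small $s$, a contradiction.

**Step 5: $U$ has the pattern of a chain.** Order the agents by decreasing $r_i$ and the goods by nonincreasing $w_j$. By Step 2, the last good valued by agent $i$ comes no later than the first good valued by agent $i+1$. By Lemma 4, consecutive agents therefore share exactly one good $c_i\in\{2,\dots,m-1\}$, and all other goods are private.

The first $i$ agents value only $c_i$ goods, and the remaining agents value only $m-c_i+1$ goods. By (F2), both fractions
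$$\frac i{c_i}\qquad\text{and}\qquad\frac{n-i}{m-c_i+1}$$
are at most $x<\rho$, and hence below $n/m$. This means $c_i-1<im/n<c_i$. So $c_i=\lceil im/n\rceil$, and agent $i$ has exactly $m_i$ private goods.

**Step 6: $U$ comes from a closing run.** Scale all $\mathbf a_i$ and $\mathbf b_j$ by $1/f_1$. Then $\mathbf a_1=(1,t)$ with $t=r_1\in(0,1)$. By (7),
$$[\mathbf a_i,\mathbf b_j]=[\mathbf a_i,\mathbf a_i]\qquad\text{whenever $i$ values $j$.}\tag{8}$$
By Step 3, both $[\mathbf a_i,\mathbf a_i]$ and $[\mathbf a_i,\Lambda^{-1}\mathbf a_i]$ are positive. For a private good $j$ of agent $i$, equation (2) gives $\mathbf b_j=u_{ij}\Lambda^{-1}\mathbf a_i$. Then (8) gives $u_{ij}=\gamma_i$, with $\gamma_i$ as in the recursion.

For $i<n$, put $\mathbf s_i=\mathbf b_{c_i}$, $\beta_i=u_{i,c_i}$, and $\alpha_{i+1}=u_{i+1,c_i}$. The row sums give the formula for $\beta_i$. The first equation in (2) gives $\mathbf h_i=\beta_i\mathbf s_i$ for $i<n$, and $\mathbf h_n=0$. The second gives $\mathbf z_i=\alpha_{i+1}\mathbf a_{i+1}$. By (8),
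$$[\mathbf z_i,\mathbf s_i]=\alpha_{i+1}[\mathbf a_{i+1},\mathbf a_{i+1}]>0,$$
which gives the formula for $\alpha_{i+1}$. Hence the recursion closes and produces $U$.

**Step 7: Every closing run gives an instance.** Suppose that the recursion closes for arbitrary $y\in(0,x)$ and $t\in(0,1)$. The definition of $\alpha_n$ gives $[\mathbf a_n,\mathbf s_{n-1}]=[\mathbf a_n,\mathbf a_n]$, and so
$$0=[\mathbf a_n,\mathbf h_n]=\beta_n[\mathbf a_n,\mathbf a_n].$$
Since $\gamma_n\ne0$, we get $\beta_n=0$. The resulting chain $U'$ is thus row-stochastic.

Set $\mathbf b_j=\gamma_i\Lambda^{-1}\mathbf a_i$ for the private goods of agent $i$, and $\mathbf b_j=\mathbf s_i$ for the $i$th shared good. Then (2) holds by construction. The first coordinates of the $\mathbf a_i$ form a positive eigenvector of $U'U'^T$ for $x$, so $\lambda_1(U')=x$. The second coordinates form an eigenvector for $y<x$, which is nonzero because $t\ne0$. Hence $y\le\lambda_2(U')\le F(x)$. Together with Step 6, this proves the descriptions of $F(x)$ and of the instances attaining it.

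**Step 8: The width of the notch.** Let $x\in[n/m,\rho)$. Lemma 4 gives $F(x)<x$. By (6), $\lambda_1(\mathrm{STAIR}_x)\le x$, so the monotonicity of $F$ gives $F(x)\ge\lambda_2(\mathrm{STAIR}_x)$.

The quadratic form $\sum_{i=1}^n(z_i-z_{i+1})^2$ with $z_{n+1}=0$ has eigenvalues $4\sin^2\frac{(2k-1)\pi}{4n+2}$ for $k=1,\dots,n$. The weights in (6) are at most $1/4$. Using the min-max principle and (1), we conclude that
$$x-F(x)\le x^2\sin^2\frac{3\pi}{4n+2}<\Big(\frac n{m-1}\cdot\frac{3\pi}{4n}\Big)^2<\frac6{(m-1)^2}.\qquad∎$$
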